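# How Much Complexity Can Co-Regularization Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-regularization is supervised learning with a kernel deformed by unlabeled data. Its benefit is usually attributed to the reduced complexity of balls in the deformed RKHS. We determine how small this complexity can be made by choosing the base kernels. We consider balanced binary problems with two conditionally independent views whose marginals do not depend on the target. The bounded base kernels, the parameters and the unlabeled sample size are arbitrary, but fixed before the data are seen. If the problem has dimension $D$ and one view has Bayes squared error at least $\eta$, then, with probability 0.9, a ball containing a predictor of squared loss at most $1/2$ must have effective dimension $\Omega(1+\eta^2D)$. An example attains this order for every $D$ and every $\eta\le 1/2$. For noiseless halfspaces on two Gaussian views, the lower bound is $\Omega(D)$, which linear kernels match with no unlabeled data. Nevertheless, in both examples we give fixed kernels with which co-regularized least squares learns from one label, in squared loss for the first and in classification error for the second.

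## 1. Introduction

In two-view learning, each example is a pair $\boldsymbol x=(x^1,x^2)$, and labels are scarce. Let $\mathcal H^1,\mathcal H^2$ be reproducing kernel Hilbert spaces (RKHSs) on the two views, with kernels $k^1,k^2$. Let $L$ index $\ell$ labeled examples and $U$ index $u$ unlabeled ones. Co-regularized least squares predicts with $(f^1+f^2)/2$, where the pair $F=(f^1,f^2)$ minimizes

$$\|F\|_U^2+\sum_{j\in L}\Big(y_j-\tfrac12\big[f^1(x_j^1)+f^2(x_j^2)\big]\Big)^2,\tag{1}$$

$$\|F\|_U^2=\gamma_1\|f^1\|_{\mathcal H^1}^2+\gamma_2\|f^2\|_{\mathcal H^2}^2+\mu\sum_{j\in U}\big[f^1(x_j^1)-f^2(x_j^2)\big]^2 .$$

Sindhwani and Rosenberg (2008) proved that the sums $f=f^1+f^2$, normed by the least $\|F\|_U$ over all decompositions, form an RKHS $\tilde{\mathcal H}$ with kernel

$$\tilde k(\boldsymbol x,\boldsymbol z)=s(\boldsymbol x,\boldsymbol z)-\mu\,\mathbf d_{\boldsymbol x}^T(I+\mu S)^{-1}\mathbf d_{\boldsymbol z}.\tag{2}$$

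Here $s=k^1/\gamma_1+k^2/\gamma_2$, the matrix $S$ is the Gram matrix of $s$ on $U$, and $\mathbf d_{\boldsymbol x}$ has entries $k^1(x^1,x_j^1)/\gamma_1-k^2(x^2,x_j^2)/\gamma_2$ for $j\in U$. From Eqn. 2 they recovered the Rademacher bounds of (Rosenberg & Bartlett, 2007) and obtained localized versions.

These results show that a ball of fixed radius shrinks as $\mu$ grows. They do not say how far it can shrink before it loses every good predictor. One might expect a very large reduction when the views are independent given the label (Blum & Mitchell, 1998). In that case linear separators can be learned from one label (Balcan & Blum, 2010), and canonical correlation analysis can reduce the problem to one dimension (Kakade & Foster, 2007).

Our main contribution is a limit on this reduction that holds for all bounded base kernels and every $u$, provided that the kernels and the view marginals do not depend on the target (Section 2). For a problem of dimension $D$ with single-view noise $\eta$, a ball containing a predictor of squared loss at most $1/2$ has effective dimension $\Omega(1+\eta^2D)$. For noiseless Gaussian halfspaces it has effective dimension $\Omega(D)$. Section 3 gives the consequences for Rademacher bounds. Section 4 shows that the order $1+\eta^2D$ is attained, and that the algorithm can succeed with one label on the very problems to which the lower bounds apply.

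The closest negative result we know is that of (Mey et al., 2019). For convex unlabeled-data penalties, it limits the gain in certain settings to a constant, up to logarithms. That constant may depend on the pseudo-dimension, so a gain of a factor $D$ is not excluded. Wang and Zhou (2017) show that co-regularization can miss the optimal classifier when the views are insufficient, whereas in our halfspace problem each view determines the label. For $u=0$, our argument reduces to the usual dimension bound for kernels (Warmuth & Vishwanathan, 2005; Kamath et al., 2020). The difficulty for $u>0$ is that $\tilde k$ depends on the target through the sample. Gaps between complexity bounds and actual performance are known in supervised learning (Nagarajan & Kolter, 2019; Bartlett & Long, 2021). Our lower bounds persist after optimizing over the base kernels.

## 2. Lower Bounds for Co-Regularization Kernels

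We write $E$ for expectation over a fresh example and $\|\cdot\|$ for the corresponding $L^2$ norm. The letters $c,C$ denote positive absolute constants.

**Definition 2.1 (Two-view problem).** *A two-view problem consists of a random target $\theta$ and distributions $P_\theta$ of $(x^1,x^2,y)$ such that (a) $y$ is uniform on $\{\pm1\}$, (b) the views are independent given $y$, and (c) the law $P^i$ of $x^i$ does not depend on $\theta$. It has* dimension at least $D$ *if*

$$E_\theta\big(E[y\,g(x^i)]\big)^2\le\|g\|^2/D\qquad\text{for all }g\in L^2(P^i),\ i=1,2 .$$

*It has* noise at least $\eta$ *if $\|y-E[y\mid x^1]\|^2\ge\eta$ for every $\theta$.*

In the *Gaussian halfspace problem*, $\theta_1,\theta_2$ are independent uniform unit vectors in $\mathbb R^D$. Each $x^i$ is a standard Gaussian vector conditioned on $\operatorname{sign}\langle\theta_i,x^i\rangle=y$. This problem has zero noise and dimension at least $D$ (see Appendix A).

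A *configuration* consists of bounded measurable kernels $k^1,k^2$ with separable RKHSs, parameters $\gamma_1,\gamma_2>0$ and $\mu\ge0$, a sample size $u\ge0$, and a radius $r>0$. It may be tailored to the problem, but may not depend on $\theta$ or on the sample. The unlabeled examples are drawn i.i.d. from $P_\theta$.

Let $\tilde{\mathcal H}_r$ be the ball of radius $r$ in $\tilde{\mathcal H}$. Let $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ be the eigenvalues of the integral operator of $\tilde k$ under $P_\theta$. The *effective dimension* of the ball is

$$\mathcal N_r=\sum_j\min(1,r^2\tilde\lambda_j).$$

We call $f$ *accurate* if $\|f-y\|^2\le1/2$. For comparison, the zero function has loss 1.

### 2.1. Bounds on the Effective Dimension

**Theorem 2.2.** *Consider a two-view problem with dimension at least $D$ and noise at least $\eta>0$. For every configuration and $\delta\in(0,1/5)$, with probability at least $1-5\delta$ over $\theta$ and the unlabeled sample, either $\tilde{\mathcal H}_r$ contains no accurate predictor or*

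$$\mathcal N_r\ge c\,(1+\delta^3\eta^2D).$$

Without noise, richer kernels can make the disagreement between the views arbitrarily small. The next theorem shows that for halfspaces this never repays the added complexity.

**Theorem 2.3.** *Consider the Gaussian halfspace problem with $D\ge14$. For every configuration and $\delta\in(0,1/5)$, with probability at least $1-5\delta$, either $\tilde{\mathcal H}_r$ contains no accurate predictor or*

$$\mathcal N_r\ge c\,\delta^4D .$$

Both theorems are proved in Appendix A.

Theorem 2.3 is matched without unlabeled data. With linear kernels and $\gamma_1=\gamma_2=1$, the unit ball has $\mathcal N_1\le2D$. It contains $\sqrt{2/\pi}\,\langle\theta_1,x^1\rangle$, whose loss is $1-2/\pi<1/2$.

Other data-dependent kernels escape the bound. Since $E[x^1(x^2)^T]=\frac2\pi\theta_1\theta_2^T$, enough unlabeled data give a unit vector $\hat\theta$ close to $\pm\theta_1$. The unit ball of the kernel $\langle\hat\theta,x^1\rangle\langle\hat\theta,z^1\rangle$ then contains an accurate predictor and has effective dimension 1.

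### 2.2. An Averaging Inequality

With arbitrary kernels, two functions may agree on the sample and disagree on fresh examples. The main tool of the proofs shows that this disagreement still has small correlation with any function fixed in advance, once points of unusually high predictive variance are discounted.

**Lemma 2.4.** *Let $\mathcal G$ be a separable Hilbert space with linear functionals $F\mapsto F(z)$ that are measurable in $z$ and uniformly bounded. Let $z_1,\dots,z_u,z$ be i.i.d., let $\mu>0$, and put*

$$\|F\|_*^2=\|F\|_{\mathcal G}^2+\mu\sum_{j=1}^uF(z_j)^2,\qquad v(z)=\frac1\mu+\sup_{\|F\|_*\le1}F(z)^2 .$$

*Then for every fixed square-integrable $b$,*

$$E_{z_1,\dots,z_u}\ \sup_{W>0}\ \sup_{\|F\|_*\le1}\ \frac1W\left(E_z\Big[b(z)F(z)\frac{W}{W+v(z)}\Big]\right)^2\le\frac{\|b\|^2}{4(u+1)}.$$

*Proof.* Let $\psi(z)$ represent $F\mapsto F(z)$ in the inner product of $\|\cdot\|_*$, so that $v=1/\mu+\|\psi\|_*^2$. For real $t$, define in the complexified space

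$$Z_t=\big\|E_z[\,b\,v^{-1/2+\mathrm it}\,\psi\,]\big\|_* .$$

Append two fresh points $z=z_{u+1}$ and $z'=z_{u+2}$, and use primes for values at $z'$. Let $G$ be the Gram matrix in $\mathcal G$ of all $u+2$ functionals, and let $Q=(G+I/\mu)^{-1}$. By the Schur complement and Woodbury formulas, the last $2\times2$ block of $Q$ is

$$\begin{pmatrix}v&\kappa\\ \kappa&v'\end{pmatrix}^{-1}=\frac1{vv'-\kappa^2}\begin{pmatrix}v'&-\kappa\\-\kappa&v\end{pmatrix},\qquad\kappa=\langle\psi,\psi'\rangle_* .$$

Set $\beta_j=b(z_j)\,Q_{jj}^{-1/2-\mathrm it}$. The determinant cancels in the product

$$\beta_{u+1}\overline{\beta_{u+2}}\,Q_{u+1,u+2}=-b\,b'\,\kappa\,v^{-1/2+\mathrm it}(v')^{-1/2-\mathrm it},$$

whose expectation is $-EZ_t^2$. The $u+2$ points are exchangeable and $Q$ is positive definite, so

$$0\le E\sum_{j,k}\beta_j\overline{\beta_k}Q_{jk}=(u+2)\|b\|^2-(u+2)(u+1)\,EZ_t^2 .$$

Thus $EZ_t^2\le\|b\|^2/(u+1)$ for every $t$.

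The Fourier identity $\int e^{\mathrm itx}\operatorname{sech}(\pi t)\,dt=\operatorname{sech}(x/2)$, taken at $x=\log(v/W)$, gives

$$\frac{\sqrt W}{W+v}=\frac12\int v^{-1/2+\mathrm it}\,W^{-\mathrm it}\operatorname{sech}(\pi t)\,dt .$$

The double supremum is therefore at most $\frac14\big(\int Z_t\operatorname{sech}(\pi t)\,dt\big)^2$. Since $\operatorname{sech}(\pi t)$ is a probability density, Jensen's inequality finishes the proof. □

The constant is sharp. For $\mathcal G=\mathbb R$, $F(z)=F$ and $b=1$, the left side equals $1/[4(u+1+1/\mu)]$.

The positivity step adapts the classical argument that $n$ exchangeable variables have correlation at least $-1/(n-1)$. A gain of $1/u$ for integrals over pointwise prediction is also familiar from kernel control variates, where it comes from splitting the sample (Oates et al., 2017). We need a statement about a single sample, because $v$ may be far larger on half of the sample than on all of it.

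## 3. Consequences for Complexity Bounds

### 3.1. Rademacher Complexity

Let $\hat R_\ell(\mathcal A)=E_\sigma\sup_{f\in\mathcal A}|\frac2\ell\sum_{j\in L}\sigma_jf(\boldsymbol x_j)|$, where the $\sigma_j$ are independent uniform signs. Let $\tilde K$ be the Gram matrix of $\tilde k$ on $L$. The Kahane–Khinchine inequality gives $\hat R_\ell(\tilde{\mathcal H}_r)\ge\frac{\sqrt2\,r}{\ell}(\operatorname{tr}\tilde K)^{1/2}$ (Boucheron et al., 2005). Averaging over the labeled sample,

$$E_L\,\hat R_\ell(\tilde{\mathcal H}_r)^2\ \ge\ \frac{2r^2}{\ell}\sum_j\tilde\lambda_j\ \ge\ \frac{2\mathcal N_r}{\ell}.\tag{3}$$

### 3.2. Localized Complexity

The localized bound in (Sindhwani & Rosenberg, 2008) uses a tail sum of eigenvalues in place of the trace. Its population form satisfies

$$\min_{h\ge0}\bigg\{\frac h\ell+\Big(\frac{r^2}{\ell}\sum_{j>h}\tilde\lambda_j\Big)^{1/2}\bigg\}\ \ge\ \min\Big(1,\frac{\mathcal N_r}{\ell}\Big).\tag{4}$$

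This follows from $h+r^2\sum_{j>h}\tilde\lambda_j\ge\mathcal N_r$ and $\sqrt x\ge\min(1,x)$.

Hence, on the events of Theorems 2.2 and 2.3, neither quantity is small for a ball containing an accurate predictor unless $\ell=\Omega(\eta^2D)$ or $\ell=\Omega(D)$, respectively.

## 4. Learning from One Label

With a single labeled example $(\boldsymbol x,y)$, the representer theorem shows that Eqn. 1 yields the predictor

$$f_\star=\frac{y\,\tilde k(\boldsymbol x,\cdot)}{4+\tilde k(\boldsymbol x,\boldsymbol x)}.\tag{5}$$

We give two constructions in which this predictor succeeds. The first also shows that Theorem 2.2 is tight.

### 4.1. A Missing View

Let $\theta$ be uniform on $\{1,\dots,D\}$. Given $y$, draw $x^1,x^2$ independently and uniformly from $\{x\in\{\pm1\}^D:x_\theta=y\}$. Then, with probability $\eta$, replace $x^1$ by a *blank*, which is an independent uniform point of $[0,1]$.

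For each view, the functions $E[y\mid x^i]$ belonging to different targets are orthogonal and have norm at most 1. So this two-view problem has dimension at least $D$. Its noise is $\eta$.

**Theorem 4.1.** *Consider this problem with $0<\eta\le1/2$. Let $0<\delta<1/3$ and $u=\lceil8D/\delta\rceil$. There are fixed finite-rank base kernels for which the following hold for every $\theta$.*

*(a) For suitable fixed parameters, with probability at least $1-3\delta$, the ball $\tilde{\mathcal H}_1$ contains a predictor of squared loss at most $\eta/2$, and $\mathcal N_1\le2+9\eta^2D/\delta^2$.*

*(b) For suitable fixed parameters, with probability at least $1-3\delta-\eta$, the predictor learned from one label has squared loss at most $\eta$.*

*Proof.* Split $[0,1]$ into $\lceil u^2/\delta\rceil$ equal bins and put $A=\eta u/\delta$. Let both kernels be linear on the cube. When either argument is a blank, let $k^1$ equal $A$ if both arguments lie in the same bin, and 0 otherwise. Take $\gamma_1=\gamma_2=1$.

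Each of the following events fails with probability at most $\delta$:

1. The unlabeled sample has at most $A$ blanks.
2. These blanks lie in distinct bins.
3. The vectors $(x_j^1,-x_j^2)$ of the remaining examples span the hyperplane $(e_\theta,e_\theta)^\perp$.

The first claim is Markov's inequality, and the second is a union bound. For the third, the vectors are uniform on a copy of $\{\pm1\}^{2D-1}$ in the hyperplane. A proper subspace contains at most half of these vertices. Until the span is full, each example therefore enlarges it with probability at least $(1-\eta)/2\ge1/4$. The expected waiting time is below $8D$, and Markov's inequality applies.

Assume all three events. Define $F^\circ=(f^1,f^2)$ by $f^i=x^i_\theta/2$ on the cube. On the bin of a sampled blank $x_j^1$, set $f^1=(x_j^2)_\theta/2$, and on unsampled bins set $f^1=0$. This pair agrees on $U$. A bin indicator has squared RKHS norm $1/A$, so $\|F^\circ\|_U^2\le3/4$. The sum $f^\circ=f^1+f^2$ equals $y$ off the blanks and has conditional loss at most $1/2$ on them. Its loss is thus at most $\eta/2$.

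The space of pairs that agree on $U$ has an orthogonal basis consisting of $F^\circ$ and the indicators of unsampled bins. As $\mu\to\infty$, the kernel $\tilde k$ converges to the kernel of this space,

$$\frac{f^\circ(\boldsymbol x)f^\circ(\boldsymbol z)}{\|F^\circ\|_U^2}+A\,\mathbf 1[x^1,z^1\text{ lie in the same unsampled bin}].$$

The convergence is uniform, since there are finitely many targets and samples once blanks are identified with their bins. The first term has rank one. The integral operator of the second has trace at most $A\eta$. Hence the limit has effective dimension at most $1+A\eta\le1+9\eta^2D/\delta^2$, which proves (a) for large $\mu$.

Dividing $\gamma_1,\gamma_2,\mu$ by a common factor multiplies $\tilde k$ by that factor. If the labeled example is not blank, Eqn. 5 therefore converges uniformly to $f^\circ$ as the original $\mu$ and this factor grow. This proves (b). □

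For fixed $\delta$, the smallest attainable effective dimension on this problem is thus $\Theta(1+\eta^2D)$. Now fix a small $\eta$ and let $D$ grow. Eqns. 3 and 4 require $\Omega(D)$ labels for every configuration, while the algorithm reaches small squared loss with one.

### 4.2. Gaussian Halfspaces

Partition $\mathbb R^D$ into $M$ concentric shells of equal Gaussian mass. Write $\bar x=\sqrt D\,x/|x|$, with $\bar 0=0$. In both views use the kernel

$$k(x,z)=\langle\bar x,\bar z\rangle\,\mathbf 1[x,z\text{ lie in the same shell}].$$

**Theorem 4.2.** *Consider the Gaussian halfspace problem with $D\ge3$ and these kernels. Let $\gamma_1=\gamma_2=1$, $u\ge32M^7D^2$ and $0<\mu<1/(32M^4D^3u)$. For every $\theta$, the sign of the predictor learned from one label has expected classification error at most $5/M$.*

*Proof.* Let $(\boldsymbol x,y)$ be the labeled example and $(\boldsymbol z,y')$ the test example. By Eqn. 5, the prediction is correct if $yy'\tilde k(\boldsymbol x,\boldsymbol z)>0$.

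A coordinate of a uniform point on the sphere of radius $\sqrt D$ has density at most $1/\sqrt{2\pi}$. So, except with probability $4/M$, the two examples lie in different shells in each view, and both $|\langle\theta_1,\bar x^1\rangle|$ and $|\langle\theta_2,\bar z^2\rangle|$ are at least $1/M$. Fix such a pair.

Then $s(\boldsymbol x,\boldsymbol z)=0$, and all same-view products in $\mathbf d_{\boldsymbol x}^T\mathbf d_{\boldsymbol z}$ vanish. Eqn. 2 becomes

$$\tilde k(\boldsymbol x,\boldsymbol z)=\mu\sum_{j\in U}Y_j+\mu^2\mathbf d_{\boldsymbol x}^TS(I+\mu S)^{-1}\mathbf d_{\boldsymbol z},$$

$$Y_j=k(x^1,x_j^1)\,k(z^2,x_j^2)+k(x^2,x_j^2)\,k(z^1,x_j^1).$$

Since $|k|\le D$, the $\mu^2$ term has absolute value at most $8\mu^2D^3u^2<\mu u/(4M^4)$.

Shells are independent of directions and labels. Given its label $y_j$, the vector $\bar x_j^i$ has second moment matrix $I$ and mean $\alpha y_j\theta_i$, where $\alpha=E|\langle\theta_i,\bar x^i_j\rangle|\ge\sqrt{2/\pi}$. Conditional independence gives

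$$EY_j=\frac{\alpha^2}{M^2}\Big[\langle\theta_1,\bar x^1\rangle\langle\theta_2,\bar z^2\rangle+\langle\theta_2,\bar x^2\rangle\langle\theta_1,\bar z^1\rangle\Big],\qquad EY_j^2=\frac{2D^2}{M^2}.$$

Both products in the bracket have sign $yy'$, so $yy'EY_j\ge1/(2M^4)$. By Chebyshev's inequality, $yy'\sum_jY_j\ge u/(4M^4)$ except with probability $32M^6D^2/u\le1/M$. □

In this construction, $s(\boldsymbol x,\boldsymbol x)=2D$ and $s(\boldsymbol x,\boldsymbol x)-\tilde k(\boldsymbol x,\boldsymbol x)\le4\mu D^2u$. The unlabeled data therefore reduce the trace by a fraction smaller than $D^{-2}$. They help by giving the correct sign to kernel entries that were zero.

## 5. Conclusion

For the problems of Definition 2.1, a co-regularization ball with an accurate predictor has effective dimension $\Omega(1+\eta^2D)$, and this order is attained. For Gaussian halfspaces, unlabeled data reduce the best attainable effective dimension by at most a constant factor. In both examples, the algorithm can still learn from one label.

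The lower bounds concern accuracy in squared loss, and complexity measured in the population or in mean square. They do not cover base kernels built from the sample, such as graph kernels. We also leave open whether they hold when the ball need only contain a predictor with small margin error.

## A. Proofs of Theorems 2.2 and 2.3

An accurate predictor requires a base kernel with many large eigenvalues (Lemma A.1). Only a strong agreement penalty can remove them (Lemma A.2). A strong penalty, together with a small effective dimension, forces more agreement than the problem allows (Lemma A.3).

**Normalization.** Replacing $k^i$ by $r^2k^i/\gamma_i$ and $\mu$ by $\mu/r^2$, we may assume $r=\gamma_1=\gamma_2=1$. Write $\mathcal N=\mathcal N_1$ and $F_\pm=f^1\pm f^2$. Let $J$ be the map $F\mapsto F_+$ from $(\mathcal H^1\times\mathcal H^2,\|\cdot\|_U)$ to $L^2$. Then $JJ^*$ is the integral operator of $\tilde k$.

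Call $F$ *good* if $\|F\|_U\le1$ and $F_+$ is accurate. The ball contains an accurate predictor exactly when a good pair exists. For a good pair, put $c_i=E[yf^i]$. Accuracy and conditional independence give

$$c_1+c_2\ge0.29,\qquad0.29\le\|F_+\|\le1.71,\qquad E\operatorname{Var}(F_\pm\mid y)=\sum_iE\operatorname{Var}(f^i\mid y)\le\tfrac12 .\tag{6}$$

In particular, if a good pair exists then $\mathcal N\ge\min(1,\tilde\lambda_1)\ge0.08$.

**Eigenvalues of the Base Kernels.** Let $V_p^i\subset\mathcal H^i$ be spanned by the eigenfunctions of $k^i$ in $L^2(P^i)$ with eigenvalue at least $p$. Put $n(p)=\max_i\dim V_p^i$. These objects depend on neither $\theta$ nor the sample. Every function in the unit ball of $\mathcal H^i$ is within $L^2$ distance $\sqrt p$ of $V_p^i$, and $\|g\|_{\mathcal H^i}^2\le\|g\|^2/p$ for $g\in V_p^i$.

**Lemma A.1.** *Suppose the problem has dimension at least $D$. If $0<p\le10^{-4}$ and $n(p)\le\delta D/800$, then with probability at least $1-\delta$ no good pair exists.*

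*Proof.* Let $\rho_i$ be the norm of the functional $g\mapsto E[yg]$ on the subspace $\{g-Eg:g\in V_p^i\}$ of $L^2$. Summing over an orthonormal basis gives $E_\theta\rho_i^2\le n(p)/D$. So $\rho_1,\rho_2\le1/20$ with probability at least $1-\delta$.

For a good pair, $f^i-Ef^i$ is within $\sqrt p$ of that subspace. By Eqn. 6 its norm is at most $1+|c_i|$. Hence $|c_i|\le(1+|c_i|)/20+0.01$, so $|c_i|<0.07$. This contradicts Eqn. 6. □

**Lemma A.2.** *Let $0<p\le1$. For every $\theta$, with probability at least $1-\delta$, either $\mathcal N\ge\delta^2p^2n(p)/20$, or $\mu>0$ and*

$$R:=1/\mu+\mathcal N\le\delta up^2/2 .\tag{7}$$

*Proof.* Write $n=n(p)$, and assume by symmetry that $n=\dim V_p^1\ge1$. We apply the Courant–Fischer theorem to $J^*J$, using pairs $(g,0)$ with $g\in V_p^1$.

Suppose $u\le n/2$. The functions $g$ that vanish on the sample form a subspace of dimension at least $n/2$. Thus $\mathcal N\ge np/2$.

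Suppose next that $\mu u\le4/(\delta p^2)$. In an $L^2$-orthonormal basis of $V_p^1$, the quadratic form $\|(g,0)\|_U^2$ has expected trace at most $n(1/p+\mu u)\le5n/(\delta p^2)$. With probability at least $1-\delta$, at least half of its eigenvalues are then at most $10/(\delta^2p^2)$. This gives $\mathcal N\ge\delta^2p^2n/20$.

In the remaining case, $n<2u$ and $1/\mu<\delta up^2/4$. If also $\mathcal N<\delta^2p^2n/20$, then Eqn. 7 follows. □

**Agreement on Fresh Examples.** We now use Lemma 2.4 to pass from the sample to the population.

**Lemma A.3.** *Fix $\theta$, $\mu>0$, $0<p\le10^{-4}$ and a square-integrable function $b(x^1,y)$. With probability at least $1-3\delta$ the following holds. If Eqn. 7 is satisfied, then every good pair has $c_2>1/8$ and $\|f^1\|,\|f^2\|\le3/2$. Moreover:*

*(i) if $|b|\le1$, then $|E[bF_-]|\le2\sqrt p$;*

*(ii) if $b=y-E[y\mid x^1]$, then $|E[bF_-]|\le5\sqrt p\,\|b\|$.*

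*Proof.* Eqn. 7 fails for $u=0$, so let $u\ge1$. Apply Lemma 2.4 with $z=(\boldsymbol x,y)$, the functionals $F\mapsto F_-(\boldsymbol x)$, and

$$\|F\|_{\mathcal G}^2=\|f^1\|_{\mathcal H^1}^2+\|f^2\|_{\mathcal H^2}^2+\|F_+\|^2 .$$

Then $\|F\|_*^2=\|F\|_U^2+\|F_+\|^2$. Put $\omega_W=v/(W+v)$. By Markov's inequality, with probability at least $1-3\delta$,

$$\big|E[\beta\,(1-\omega_W)G_-]\big|\le\|\beta\|\,\|G\|_*\sqrt{W/(4\delta u)}\tag{8}$$

for all pairs $G$, all $W>0$, and each $\beta\in\{b,\ 2\cdot\mathbf 1_{y=1},\ 2\cdot\mathbf 1_{y=-1}\}$. Assume Eqns. 7 and 8, and let $F$ be good. Write $E_y$ for expectation conditional on the label.

*Step 1: bounding $v$.* Let $\phi_i(x^i)$ represent evaluation of the $i$th component in the $*$ inner product. Put $\psi=\phi_1-\phi_2$, so that $v=1/\mu+\|\psi\|_*^2$. We have

$$E\|\phi_1+\phi_2\|_*^2=\operatorname{tr}\big[J(I+J^*J)^{-1}J^*\big]=\sum_j\frac{\tilde\lambda_j}{1+\tilde\lambda_j}\le\mathcal N .$$

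Given $y$, the vectors $\phi_1$ and $\phi_2$ are independent, so their sum and difference have the same conditional variance. Hence $E\|\psi-E_y\psi\|_*^2\le\mathcal N$.

Suppose that $m:=\|E_y\psi\|_*^2>R$ for one of the labels. Then $E_yv\le2R+m\le3m$. Take $G=E_y\psi/\sqrt m$ and $W=36m$. We have $E_yG_-=\sqrt m$, $|G_-|\le\sqrt v$ and $\omega_W\le\sqrt{v/W}$. Consequently

$$E_y[(1-\omega_W)G_-]\ge\sqrt m-3m/\sqrt W=\sqrt m/2 .$$

Eqn. 8 then forces $\delta u\le72$. This is impossible, because Eqn. 7 gives $\delta u\ge2\mathcal N/p^2>10^7$. Therefore $m\le R$ for both labels. Using the parallelogram law for the second bound, we obtain

$$Ev\le2R,\qquad\max_yE_y\|\phi_2\|_*^2\le2E\|\phi_2\|_*^2\le3R .\tag{9}$$

*Step 2: the class means.* From now on let $W=\delta up\ge2R/p$ and $\omega=\omega_W$. Then $E\omega^2\le E\omega\le Ev/W\le p$. By Eqn. 6, $\|F\|_*\le2$, so Eqn. 8 gives

$$|E[\beta(1-\omega)F_-]|\le\sqrt p\,\|\beta\|.\tag{10}$$

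Let $a_y=E_yF_-$. We have $\operatorname{Var}(F_-\mid y)\le1$ and

$$E_y[(1-\omega)F_-]=a_y(1-E_y\omega)-E_y[\omega(F_--a_y)].$$

Thus $(1-2p)|a_y|\le2\sqrt{2p}$, and $|a_y|<0.03$. It follows that $|c_1-c_2|<0.03$ and $\|F_-\|\le1$. With Eqn. 6, these give $c_2>1/8$ and $\|f^i\|\le3/2$.

*Step 3: removing the weight.* If $|b|\le1$, then $|E[b\,\omega F_-]|\le\|\omega\|\,\|F_-\|\le\sqrt p$. Together with Eqn. 10, this proves (i).

For (ii), write $\omega=h(\|\phi_1-\phi_2\|_*)$, where $h(\rho)=1-W/(W+1/\mu+\rho^2)$. The function $h$ is $W^{-1/2}$-Lipschitz. Since $E[b\mid x^1]=0$, we have $E[b\,h(\|\phi_1\|_*)f^1]=0$. Conditional independence and Eqn. 9 then give

$$|E[b\,\omega f^1]|\le\frac{E\big[|bf^1|\,\|\phi_2\|_*\big]}{\sqrt W}\le\tfrac32\|b\|\sqrt{3R/W}\le1.84\sqrt p\,\|b\|.$$

Conditional independence also gives

$$|E[b\,\omega f^2]|\le\|\omega\|\,\|bf^2\|\le\sqrt{2p}\,\|b\|\,\|f^2\|\le2.13\sqrt p\,\|b\| .$$

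Adding these two bounds to Eqn. 10 proves (ii). □

Both theorems use one further identity. Since $E[f^2\mid x^1,y]=Ef^2+c_2y$, every mean-zero $b(x^1,y)$ satisfies

$$c_2\,E[by]=E[bf^1]-E[bF_-].\tag{11}$$

**Proof of Theorem 2.2.** Take $p=10^{-4}\eta$. If $n(p)\le\delta D/800$, Lemma A.1 proves the theorem. Otherwise, apply Lemmas A.2 and A.3 with $b=y-E[y\mid x^1]$, and suppose a good pair exists.

Here $E[bf^1]=0$ and $E[by]=\|b\|^2\ge\eta$. If Eqn. 7 held, Eqn. 11 would give $\|b\|^2/8\le5\sqrt p\,\|b\|$. This would mean $\eta\le1600p=0.16\eta$, which is false. So Lemma A.2 gives

$$\mathcal N\ge\delta^2p^2n(p)/20\ge c\,\delta^3\eta^2D .$$

Combining this with $\mathcal N\ge0.08$ completes the proof. □

**Proof of Theorem 2.3.** We first check that the problem has dimension at least $D$. Let $y_\theta=\operatorname{sign}\langle\theta_i,\cdot\rangle$. The operator $E_\theta[y_\theta\otimes y_\theta]$ has trace 1 and commutes with rotations. Its range consists of odd functions of $x/|x|$. Each eigenspace with a nonzero eigenvalue is therefore a sum of spaces of spherical harmonics of odd degree, and has dimension at least $D$. So the operator has norm at most $1/D$, as required.

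*Choosing the scale.* Let $a>0$ be a sufficiently small absolute constant, and let $p_j=10^{-6}4^{-j}$. The base kernels have finite trace, so $p^2n(p)\to0$ as $p\to0$. Let $j\ge0$ be the first index with $p_j^2n(p_j)\le a\delta^2D$. If $j=0$, Lemma A.1 proves the theorem. Otherwise $p=p_j$ and $n=n(p)$ satisfy

$$a\delta^2D/16<p^2n\le a\delta^2D .\tag{12}$$

*The test function.* Put $\tau=1/(80\sqrt p)>2$ and $b=\sin(\tau\langle\theta_1,x^1\rangle)$, which has mean zero. As a function of $\tau$, the quantity $q(\tau)=E[by]$ satisfies $q'=\sqrt{2/\pi}-\tau q$ and $q(0)=0$, by Gaussian integration by parts. Hence

$$E[by]=\sqrt{\tfrac2\pi}\,e^{-\tau^2/2}\int_0^\tau e^{t^2/2}\,dt\ \ge\ \sqrt{\tfrac2\pi}\,\frac{1-e^{-\tau^2/2}}{\tau}\ \ge\ \frac1{2\tau}=40\sqrt p .\tag{13}$$

Next we show that $b$ is nearly orthogonal to $V_p^1$. Define $b'$ in the same way from an independent direction $\theta_1'$, and let $t=\langle\theta_1,\theta_1'\rangle$. Then $\langle b,b'\rangle=e^{-\tau^2}\sinh(\tau^2t)$, so

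$$\langle b,b'\rangle^2\le t^2\tau^4e^{-\tau^2(1-t^2)}\le6!\,\tau^{-8}\,t^2(1-t^2)^{-6}.$$

Since $t^2$ has the $\mathrm{Beta}(\frac12,\frac{D-1}2)$ law and $D\ge14$,

$$E\big[t^2(1-t^2)^{-6}\big]=\frac{B(\frac32,\frac{D-13}2)}{B(\frac12,\frac{D-1}2)}\le\frac CD .$$

Let $\Pi$ be the $L^2$ projection onto $V_p^1$. The Cauchy–Schwarz inequality for Hilbert–Schmidt operators, followed by Eqn. 12, gives

$$E_\theta\|\Pi b\|^2\le\sqrt n\,\big(E_{\theta,\theta'}\langle b,b'\rangle^2\big)^{1/2}\le Cp^2\sqrt{n/D}\le C\sqrt a\,\delta p\le\delta p .$$

Thus $\|\Pi b\|\le\sqrt p$ with probability at least $1-\delta$.

*Conclusion.* Intersect this event with those of Lemmas A.2 and A.3. The total failure probability is at most $5\delta$. Suppose a good pair exists and Eqn. 7 holds. Then

$$|E[bf^1]|\le\|\Pi b\|\,\|f^1\|+\|f^1-\Pi f^1\|\le2.5\sqrt p .$$

Eqn. 11 and Lemma A.3(i) give $c_2E[by]\le4.5\sqrt p$. But Eqn. 13 and $c_2>1/8$ give $c_2E[by]>5\sqrt p$. So Eqn. 7 fails whenever a good pair exists. Lemma A.2 and Eqn. 12 then yield $\mathcal N\ge a\delta^4D/320$. □
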